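# The Limits of Estimation with Uniform Restarts: Depth-First Search versus Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far the random walk with uniform restarts (RWuR) can be improved when a restart costs $c$ and a crawling step costs $1$. The task is to estimate a node average on a connected graph of average degree at most $d$, where $d\ge3$. The node values are an arbitrary function of mean square at most $a^2$, plus independent noise of average variance at most $b^2$. As the expected budget $B$ grows, every crawler has worst-case mean squared error at least $(1-o(1))\Phi^*/B$, where
$$\Phi^*=\min_{k\ge1}\,(c+d(k-1))(a^2+b^2/k).$$
A depth-first search with uniform restarts attains this bound within 3.1%, and exactly when the minimizing $k$ is an integer. For $c\ge d$, the best constant for simple random walks, over all restart rules and estimators, is of order $ca^2+\sqrt{cd}\,b^2$. Non-backtracking walks obey the same lower bound. In this minimax sense, the largest possible gain over RWuR is of order $\sqrt{c/d}$. Our method rests on a reversal identity for depth-first search. On every connected graph, of average degree $\bar d$, it turns one uniform node into $k$ distinct nodes, each exactly uniform, in at most $(k-1)\bar d$ expected steps.

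**Key-words:** Sampling, Random Walk, Uniform Restart, Depth-First Search, Minimax Lower Bound

## 1 Introduction

Many large networks offer two kinds of access. One can follow a link, which is cheap, or draw a uniformly random node, which is expensive. Avrachenkov, Ribeiro and Towsley [2] combine the two in the random walk with uniform restarts (RWuR). At a node of degree $d_v$, this walk jumps to a uniform node with probability $\alpha/(d_v+\alpha)$ and otherwise moves to a random neighbor. They analyze its spectral gap, study a restart cost $c$ by simulation, and leave the best choice of $\alpha$ open. Later work examines the spectral gap further [1] and adds multiple walkers [12].

Once a restart has been paid for, one wants as many useful samples from it as possible. A random walk has a known bias, but it penetrates thin parts of a graph slowly. A traversal, such as breadth-first or depth-first search (DFS), keeps finding new nodes, but its bias is unknown. Kurant, Markopoulou and Thiran [9] compute this bias on random graphs with given degrees. They also give corrections that are unbiased on arbitrary graphs, and report that these have large variance.

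*This work gives a traversal that has no bias on any graph, and proves lower bounds that place it and RWuR against all crawlers.* In the model defined below, there are three results.

1. From one uniform node of a connected graph, a suitable DFS produces $k$ distinct nodes, each exactly uniform, in at most $(k-1)\bar d$ expected steps (Theorem 2.2). No mixing assumption is needed. For each bound $d\ge3$ on the average degree, the worst-case constant is optimal (Corollary 3.2).
2. For $d\ge3$ and large budgets, repeating this search is minimax within 3.1% among all adaptive crawlers and all estimators, biased or not (Theorem 3.1).
3. For $c\ge d\ge3$, RWuR with $\alpha=d/c$ is minimax up to a constant among simple and non-backtracking walks with arbitrary restart rules. For suitable noise levels, all of these walks lose a factor of order $\sqrt{c/d}$ against DFS, even when revisits are free (Theorem 4.1).

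The closest earlier result on DFS is due to Gladkov and Pak [7]. They show that, in a graph of maximum degree three, a random DFS started at a leaf is equally likely to find either of two other leaves first. They also consider splitting vertices of higher degree. Petručeņa [13] uses the same search for exploration with fatal vertices. Our Theorem 2.1 is a different symmetry, which exchanges the start and the target. A planar precursor is the identification of a trap-avoiding walk on the honeycomb lattice with percolation perimeters [14].

For crawlers without restarts, Chierichetti and Haddadan [3] prove lower bounds in terms of the mixing time and the average degree. We borrow their idea of hiding low-degree nodes behind a few edges.

### Restart Cost and Estimation Error

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and average degree $\bar d$. Each node has a name and a real value $h(v)$. We wish to estimate
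$$f=\frac1n\sum_{v\in V}h(v).$$

A *visit* to a node reveals its value and the names of its neighbors, listed in a fixed order. A *crawler* is any adaptive randomized algorithm that outputs an estimate $\hat f$ after using two operations:

- a *restart* visits a uniform node and costs $c\ge1$;
- a *step* visits a new neighbor of any previously visited node and costs $1$.

The first visit is a restart. Moving among visited nodes is free.

We use a superpopulation model, as in survey sampling [8]. Fix $a,b>0$ and a real $d\ge3$. An *instance* consists of a connected graph with $n\ge c$ and $\bar d\le d$, together with values
$$h(v)=g(v)+\xi_v,\qquad \frac1n\sum_v g(v)^2\le a^2,\qquad \frac1n\sum_v\operatorname{var}(\xi_v)\le b^2. \tag{1}$$
The function $g$ is deterministic and may follow the degrees or the communities of the graph in any way. The $\xi_v$ are independent with mean zero. Their variances may differ, and our lower bounds use this freedom.

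A crawler has *budget* $B$ if its expected cost is at most $B$ on every instance. The minimax mean squared error is
$$\mathcal M(B)=\inf_{\text{crawlers with budget }B}\ \sup_{\text{instances}}E[(\hat f-f)^2].$$
It will be governed by
$$\Phi(k)=\big(c+d(k-1)\big)\Big(a^2+\frac{b^2}{k}\Big),\qquad \Phi^*=\min_{k\in[1,\infty)}\Phi(k). \tag{2}$$
This has the form of the classical cost–variance product for two-stage cluster sampling [4]. There the clusters and their membership lists are given in advance. A crawler has neither.

## 2 Reducing estimation error by depth-first search

Ordinary random DFS is biased. On a path with three nodes and a uniform start, the second node found is the middle one with probability $2/3$. We show that the bias disappears if all degrees are at most three and only leaves are recorded. We then reduce every graph to this case.

By *random DFS* we mean the following recursive procedure. On discovering a vertex, it puts the incident edges, other than the edge of arrival, in uniformly random order. It examines these edges in turn, and calls itself at the other endpoint whenever that endpoint is undiscovered. We use the white-path theorem [5]: the call at $y$ discovers exactly those vertices that can be reached from $y$ through vertices undiscovered when the call begins.

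**Theorem 2.1** *Let $H$ be a finite connected simple graph of maximum degree at most three, and let $u\ne v$ be leaves. Let $U(u,v)$ be the set of vertices discovered by random DFS from $u$, up to and including $v$. Then $U(u,v)$ and $U(v,u)$ have the same distribution.*

**Proof.** Fix a simple path $\gamma=(x_0,\dots,x_r)$ from $u$ to $v$. Call $x_i$ a *fork* if it has degree three. A fork has exactly one *side edge*, which is not on $\gamma$.

A *piece* is either a chord of $\gamma$ or a component of $H-V(\gamma)$. Each fork is attached by its side edge to exactly one piece. Each piece has at least one fork, because $H$ is connected and $u,v$ are leaves.

Suppose that the search has just discovered $x_i$, with $i<r$, and that its recursion stack is $x_0,\dots,x_i$. Suppose also that the other discovered vertices form a union of whole components whose forks all precede $x_i$. This holds for $i=0$. There are three cases.

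1. *The search examines the edge $x_ix_{i+1}$ first.* It then discovers $x_{i+1}$.
2. *It examines the side edge first, and $x_i$ is the last fork of its piece.* If the piece is a chord, its other endpoint is already discovered. If the piece is a component, the component is undiscovered and all its outside neighbors are discovered, so the search explores exactly this component. In both cases the search then discovers $x_{i+1}$ from $x_i$.
3. *It examines the side edge first, and the piece has a later fork $x_j$.* A path of undiscovered vertices leads from the other end of the side edge to $x_j$, and then along $\gamma$ to $v$. So $v$ is discovered before the search returns to $x_i$, and the stack at that time is not $\gamma$.

In cases 1 and 2, our suppositions hold at $x_{i+1}$. Hence the stack at the discovery of $v$ equals $\gamma$ exactly when every fork that is not the last of its piece chooses the path edge first. This has probability
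$$2^{-(\#\text{forks}-\#\text{pieces})}. \tag{3}$$

The choices at the last forks are unconstrained. Therefore, given this event, $U(u,v)$ consists of $V(\gamma)$ and a random family of components of $H-V(\gamma)$, each included independently with probability $1/2$. Neither this description nor (3) depends on the direction of $\gamma$. Summing over $\gamma$ proves the theorem. □

The proof also shows that any third leaf precedes $v$ with probability $1/2$, which recovers the theorem of [7].

Now let $G$ be any connected graph with $n\ge2$. Build $H$ by replacing each node $v$ with a path $v_0,v_1,\dots,v_{d_v}$. If $w$ is the $i$-th neighbor of $v$ and $v$ is the $j$-th neighbor of $w$, join $v_i$ to $w_j$ by an edge, called a *link*. Then $H$ is connected and has maximum degree at most three. Its leaves are exactly the vertices $v_0$.

**The sampler.** Obtain a uniform node $X_1$ by a restart. Run random DFS on $H$ from the leaf of $X_1$. Let $X_1,X_2,\dots$ be the nodes in the order in which their leaves are discovered. Stop at $X_k$.

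A crawler can run this search without knowing $H$ in advance. When the search examines a link from $v$ to $w$, the crawler visits $w$ if necessary and locates $v$ in the list of $w$. Each examined link thus costs at most one step. A node can be visited without being sampled.

**Theorem 2.2** *Let $G$ be connected, with $n\ge2$ and $1\le k\le n$.*

*(i) The nodes $X_1,\dots,X_k$ are distinct, and each is uniformly distributed on $V$.*

*(ii) Each link is examined with probability at most $2(k-1)/n$. The expected number of steps is at most $(k-1)\bar d$.*

**Proof.** (i) No leaf is discovered twice. Put
$$K_j(u,v)=P(X_j=v\mid X_1=u).$$
For $u\ne v$, this is the probability that $U(u_0,v_0)$ contains exactly $j$ leaves. By Theorem 2.1, the stochastic matrix $K_j$ is symmetric. It therefore preserves the uniform distribution.

(ii) Fix a link $e$. Form $H'$ by subdividing $e$ with a vertex $z$ and attaching a new leaf $z'$ to $z$. Run the searches on $H$ and $H'$ with the same choices at the old vertices. They discover the old vertices in the same order, and $z$ is discovered when $e$ is first examined. With probability $1/2$, the next vertex discovered is $z'$. Hence
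$$P(e\text{ is examined before the sampler stops})\le 2P(z'\text{ precedes the }k\text{-th old leaf}).$$

For a start at $u_0$, the last event says that $U(u_0,z')$ contains at most $k-1$ old leaves. By Theorem 2.1 applied to $H'$, this has the same probability as the event that $u_0$ is among the first $k-1$ old leaves found from $z'$. These probabilities sum over $u$ to $k-1$. Averaging over $u$ gives the first claim. Summing over the $n\bar d/2$ links gives the second. □

The theorem concerns the marginals of the $X_j$, which are dependent. On a disconnected graph it applies within the component of $X_1$, and we stop early if that component is exhausted. The average of $h$ over the sampled nodes is then still unbiased for $f$.

*DFS with uniform restarts* (DFSuR) runs the sampler $R$ times independently and averages the $R$ sample means.

**Theorem 2.3** *On every instance and for all integers $k,R\ge1$, DFSuR is unbiased given $h$, has expected cost at most $R(c+d(k-1))$, and satisfies*
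$$E[(\hat f-f)^2]\le\frac1R\Big(a^2+\frac{b^2}{k}\Big).$$

**Proof.** If $n<k$, each run samples the whole graph in fewer than $k$ steps and has no error. So assume $n\ge k$.

Let $S$ be the sample from one run. By Theorem 2.2, the cost is as stated and $P(v\in S)=k/n$. The error of the run is $\sum_v w_vh(v)$, where $w_v=\mathbf 1(v\in S)/k-1/n$. The weights are independent of the noise, and
$$E[w_v]=0,\qquad E[w_v^2]\le\frac1{kn}.$$
Hence the mean squared error of one run is
$$\operatorname{var}\Big(\frac1k\sum_{v\in S}g(v)\Big)+\sum_vE[w_v^2]\operatorname{var}(\xi_v)\le E\Big[\frac1k\sum_{v\in S}g(v)^2\Big]+\frac{b^2}k\le a^2+\frac{b^2}k.$$
Given $h$, the runs are independent and unbiased, so averaging divides this by $R$. □

## 3 Lower bounds for all crawlers

DFSuR ignores the values of many nodes that it visits, and it never adapts to the values it sees. In the worst case, almost nothing is lost by this.

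**Theorem 3.1** *For $a,b>0$, $c\ge1$ and $d\ge3$,*
$$\Phi^*\le\liminf_{B\to\infty}B\mathcal M(B)\le\limsup_{B\to\infty}B\mathcal M(B)\le\min_{k\in\{1,2,\dots\}}\Phi(k)\le1.031\,\Phi^*.$$
*The bound $\min_k\Phi(k)$ is achieved by DFSuR, and*
$$\Phi^*=\begin{cases}\big(a\sqrt{c-d}+b\sqrt d\big)^2,&\text{if }cb^2>d(a^2+b^2),\\[2pt] c(a^2+b^2),&\text{otherwise.}\end{cases} \tag{4}$$

**Proof.** The first inequality is proved in the Appendix. The upper bound follows from Theorem 2.3 with $R=\lfloor B/(c+d(k-1))\rfloor$. It remains to study
$$\Phi(k)=(c-d)a^2+db^2+da^2k+(c-d)b^2/k.$$

In the second case of (4), $\Phi$ is nondecreasing on $[1,\infty)$, so $k=1$ is optimal. In the first case the minimizer is
$$k^*=\frac ba\sqrt{\frac{c-d}{d}}>1.$$
With $P_0=(c-d)a^2+db^2$ and $S_0=ab\sqrt{d(c-d)}$, we have
$$\Phi(k)=P_0+S_0\Big(\frac{k}{k^*}+\frac{k^*}{k}\Big),\qquad P_0\ge2S_0.$$
This gives (4). Some positive integer lies within a factor $\sqrt2$ of $k^*$, and for that integer $\Phi(k)/\Phi^*\le(2+3/\sqrt2)/4<1.031$. □

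The second case of (4) includes every $c\le d$. In that case independent uniform sampling is asymptotically minimax, and no crawling can improve the worst-case error.

The theorem also shows that the constant in Theorem 2.2 is optimal. Call a procedure an *exact $k$-sampler* if it uses one restart, ignores the values, and returns $k$ distinct visited nodes, with each node included with probability $k/n$. This must hold on every connected graph with $n\ge k$.

**Corollary 3.2** *Let $d\ge3$. If an exact $k$-sampler uses at most $q$ expected steps on every connected graph with $n\ge k$ and $\bar d\le d$, then $q\ge(k-1)d$.*

**Proof.** Choose $c>\max(d,k)$ and $b=ka\sqrt{d/(c-d)}$, so that $\Phi^*=\Phi(k)$. The error bound in Theorem 2.3 uses only the inclusion probabilities, so it holds for the given sampler. Theorem 3.1 then yields $\Phi(k)\le(c+q)(a^2+b^2/k)$. □

There is also a bound on every individual graph, if one pays for edges. Suppose that a visit shows only the degree of a node. Following its $i$-th edge reveals the other endpoint and the position of the edge in that endpoint's list. Our sampler works in this model too.

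**Proposition 3.3** *In this model, an exact $k$-sampler that is not told $n$ follows each edge of each connected graph with $n\ge k$ with probability at least $(k-1)/n$.*

**Proof.** Let $p$ be the probability of following the edge $e$ in $G$. Subdivide $e$ by a new node $w$. From any start other than $w$, the runs on the two graphs agree until $e$ is followed. Since $w$ must be returned with probability $k/(n+1)$,
$$\frac k{n+1}\le\frac1{n+1}+\frac n{n+1}\,p.\qquad\square$$

By Theorem 2.2(ii), the expected number of edges that our sampler follows is within a factor two of this bound on every graph.

## 4 Lower bounds for random walks

A *walker* is a crawler with a current position. At each time it decides, using everything it has seen, whether to stop, restart or move. It is of one of two kinds:

- a *simple* walker moves to a uniform neighbor;
- a *non-backtracking* walker [10] moves to a uniform neighbor other than the one it came from. It reverses at a leaf, and its first move after a restart is uniform.

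Moves to visited nodes remain free, and the estimator is arbitrary. RWuR is a simple walker for every $\alpha$. Let $\mathcal M_{\rm walk}(B)$ be the minimax error over walkers.

**Theorem 4.1** *For $a,b>0$ and $c\ge d\ge3$,*
$$ca^2+\tfrac17\sqrt{cd}\,b^2\le\liminf_{B\to\infty}B\mathcal M_{\rm walk}(B)\le\limsup_{B\to\infty}B\mathcal M_{\rm walk}(B)\le4ca^2+8\sqrt{cd}\,b^2.$$
*The upper bound is achieved by RWuR with $\alpha=d/c$, averaging over complete tours between restarts.*

**Proof.** The lower bound is proved in the Appendix. For the upper bound, let $L$ be the combinatorial Laplacian of $G$ and put $\mathcal G=(L+\alpha I)^{-1}$. This matrix is symmetric, with row sums $1/\alpha$.

A tour from $u$ visits $v$ an expected $\mathcal G_{uv}(d_v+\alpha)$ times. From a uniform start, the expectation is $(d_v+\alpha)/(n\alpha)$. A tour therefore makes $\bar d/\alpha\le c$ moves on average, and its expected cost is at most $2c$.

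For a tour $(V_t)$, put
$$Y=\sum_t\varphi(V_t),\qquad \varphi(v)=\frac{\alpha h(v)}{d_v+\alpha}.$$
Then $E[Y\mid h]=f$. From $Y^2\le2\sum_{s\le t}\varphi(V_s)\varphi(V_t)$ and the Markov property, we get $E[Y^2\mid h]\le(2\alpha/n)\,h^T\mathcal Gh$. Since $\|\mathcal G\|=1/\alpha$, averaging over the noise gives
$$E[(Y-f)^2]\le2a^2+2\alpha b^2\max_v\mathcal G_{vv}.$$

Join every node to a ground vertex by a conductance $\alpha$. Then $\mathcal G_{vv}$ is the effective resistance from $v$ to the ground. By Thomson's principle [11], it is at most the energy of any unit flow.

Take a subtree of $G$ that contains $v$ and has $j=\lceil\alpha^{-1/2}\rceil\le n$ nodes. Route the flow along this tree, sending $1/j$ to the ground at each node. This gives
$$\mathcal G_{vv}\le j-1+\frac1{\alpha j}\le\frac2{\sqrt\alpha}.$$
One tour thus has error at most $2a^2+4b^2\sqrt{d/c}$. Averaging $\lfloor B/(2c)\rfloor$ tours gives the bound. □

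For $c\ge d$, equations (2) and (4) give
$$ca^2+db^2\le\Phi^*\le2(ca^2+db^2).$$
So, as $B\to\infty$, no crawler improves on the worst-case error of RWuR with $\alpha=d/c$ by more than a factor $8\sqrt{c/d}$. When $db^2=ca^2$, DFSuR improves on that of every walker by a factor of at least $\sqrt{c/d}/30$. We have not optimized these two constants.

## 5 Conclusions and Future Work

In the model (1), with $c\ge d\ge3$, the part of a node attribute that may follow the graph structure costs order $c$ per effective sample for every method. The independent part costs order $\sqrt{cd}$ for simple and non-backtracking walks, and order $d$ for the best crawler. Depth-first search attains the minimax error within 3.1%.

These are worst-case statements with a budget on the expected cost. We do not claim that DFSuR beats RWuR for every function. For example, a degree indicator belongs to the part $g$ in (1), and the degree bias of a walk helps in estimating the tail of the degree distribution [2]. It remains open whether the variance of DFSuR for a deterministic function can be bounded through the spectral gap, and whether the remaining 3.1% can be closed.

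## Appendix: Proof of the lower bounds in Theorems 3.1 and 4.1

We construct random instances in which $f$ is close to a sum of two unknown parameters. The first can be learned only by restarting. The second can be learned only by finding hidden nodes.

Fix an integer $\ell\ge1$ and numbers $0<\zeta\le1/27$ and $0<a'<a$. Put $T=\lceil B^3\rceil$. Until the last part of the proof, $B$ is fixed and $o(1)$ refers to the limit along the following sequence of graphs.

### The graphs

Regular graphs of every degree at least three and of arbitrarily large girth exist [6]. Take disjoint unions of many such graphs, of degrees $\lfloor d\rfloor$ and $\lceil d\rceil$. This gives a sequence of graphs $F$, with $n_0$ nodes and $m_0$ edges, such that:

- the average degree is at most $d$ and tends to $d$;
- the girth tends to infinity;
- the largest component has $o(n_0)$ nodes.

Let $K=K(d)$ bound the number of edges with an endpoint within distance two of a given edge. Fix $0<\eta<1/K$ and put $s=\lfloor\eta m_0\rfloor$. A set of $s$ edges is *admissible* if endpoints of distinct edges in the set are at distance at least three. Such sets exist by greedy selection.

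Choose an admissible set $M$ uniformly and delete its edges. Call $F-M$ the *bulk*, and call the $2s$ endpoints of the deleted edges *hosts*.

Attach a *comb* to each host. A comb is a path $z_1,\dots,z_\ell$, with $z_1$ adjacent to the host and one extra leaf at each of $z_1,\dots,z_{\ell-1}$. Its *tip* is $z_\ell$. The nodes of $F$ keep their degrees. Name all nodes by a uniformly random permutation, and sort the lists by name. Call the resulting graph $G^\circ$.

This graph has $n=n_0+2s(2\ell-1)$ nodes. The fraction of tips, $\varepsilon=2s/n$, tends to $\eta d/(1+\eta d(2\ell-1))>0$. We choose $\eta$, independently of $B$, so small that far enough along the sequence
$$\frac{s}{m_0-Ks-T}\le(1+\zeta)\frac\varepsilon d. \tag{5}$$

The bulk has minimum degree at least two, so each of its components contains a cycle. By the girth condition, $G^\circ$ has $o(n)$ components. Choose one bulk node in each, and join the chosen nodes by a path. The resulting graph $G$ is connected. Its degree sum is
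$$2m_0-2s+2(n-n_0)+o(n)\le dn.$$

Degrees are bounded, so only $o(n)$ nodes lie within distance $T$ of a chosen node. A crawler whose cost never exceeds $T$ can therefore be coupled to behave identically on $G$ and $G^\circ$ with probability $1-o(1)$.

### The values

Let $j(v)$ be the component of $F$ that contains $v$, or that contains the host of $v$ if $v$ lies in a comb. Let $\theta_1,\theta_2$ be centered Gaussians of variance $B^{-1/2}$, and let $Z_j,W_v$ be standard Gaussians. All are independent of each other and of the graph. Set
$$g(v)=\theta_1+a'Z_{j(v)}+\frac{\theta_2}{\varepsilon}\mathbf 1(v\text{ is a tip}),\qquad \xi_v=\frac{bW_v}{\sqrt\varepsilon}\mathbf 1(v\text{ is a tip}).$$

The average noise variance is $b^2$. Put $\psi=\theta_1+\theta_2$. Each index $j$ is shared by only $o(n)$ nodes. Hence $E[(f-\psi)^2]=o(1)$, and $n^{-1}\sum_vZ_{j(v)}^2\to1$ in probability.

### Counting the tips found

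Consider a crawler on $G^\circ$ whose cost never exceeds $T$. Let $r$ and $q$ be its expected numbers of restarts and steps. Let $N$ be the number of distinct tips that it visits.

**Lemma A.1** *Every such crawler satisfies*
$$E[N]/\varepsilon\le(2\ell-1)r+(1+\zeta)\frac qd+o(1). \tag{6}$$
*If it is a walker, then*
$$E[N]/\varepsilon\le(2\ell-1)r+\frac{27}{2\ell}(1+\zeta)\frac qd+o(1). \tag{7}$$

**Proof.** Project each comb onto its host. Halt the crawler if a restart lands within distance $2T+2$ in $F$ of an earlier restart. This has probability $o(1)$, and it changes $E[N]$ by $o(1)$ because $N\le T$. We may assume that the girth exceeds $2T+3$. The regions explored from different restarts, together with their listed neighbors, are then disjoint trees.

A restart lands in a comb with probability $(2\ell-1)\varepsilon$. We count the tip of that comb as found, which gives the first term in both bounds. Any other comb that is visited must be *entered* by a step from its host.

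*Entering a comb.* Consider an observer who knows $F$ and sees everything the crawler sees. The observer is also told the position of each visited node, and the edge of $F$ or of a comb to which each listed name corresponds. The observer learns whether an edge of $F$ belongs to $M$ when the crawler follows that edge, or when a restart lands in one of its two combs. At most $T$ such statuses are ever known.

All admissible sets consistent with the known statuses give the observed history the same likelihood. Indeed, each restart has probability $1/n$ of landing where it did. Each new list consists of fresh random names, apart from the node from which it was reached. The law of the observed values depends only on the known positions. So, given the history, $M$ is uniform among the consistent admissible sets.

Let $e$ be an edge of unknown status. In a consistent set that contains $e$, we can replace $e$ by any of at least $m_0-Ks-T$ other edges and obtain a consistent admissible set. Each resulting set arises from at most $s$ such replacements. Hence
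$$P(e\in M\mid\text{history})\le\frac{s}{m_0-Ks-T}.$$

By the girth condition and the halting rule, the crawler never reaches both sides of a deleted edge. So every new comb that is entered is entered through an edge of unknown status. By (5), the expected number of such combs is at most $(1+\zeta)\varepsilon q/d$. This proves (6).

For (7), fix the graph and suppose that a walker has just entered the comb at the host $x$ for the first time. It suffices to show that it reaches the tip before its next restart with probability at most $27/(2\ell)$. Its moves until then are an initial segment of a walk without restarts, which we now study.

*Crossing the comb.* Write $z_0=x$. After an entry, a simple walk reaches $z_\ell$ before $x$ with probability $1/\ell$.

A non-backtracking walk, watched on the path, keeps its direction with probability $3/4$ at each of $z_1,\dots,z_{\ell-1}$. If $i$ is its position and $\sigma=\pm1$ is the direction of its last move along the path, then $i+\sigma$ is a martingale. It starts at $2$ and ends at $-1$ or $\ell+1$. The crossing probability is therefore $3/(\ell+2)$. For both walks it is at most $3/\ell$.

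*Returning to the comb.* The ball of radius $T$ around $x$ in the bulk is a tree, which we root at $x$. Reaching depth $T$ requires more than $T$ distinct visits, so the walker must stop or restart before that happens.

For $y\ne x$ in this tree, let $p(y)$ be the probability that the walk, having just arrived at $y$ from its parent, reaches depth $T$ before returning to the parent. At depth $T$ we have $p(y)=1$. For smaller depths, suppose that $p\ge t$ at all children of $y$.

- If $y$ is not a host, it has at least two children. Summing over successive excursions to the children gives $p(y)\ge2t/(1+2t)$ for the simple walk. For the non-backtracking walk it gives the larger bound $2t/(1+t)$.
- If $y$ is a host, the next other bulk node reached is a child with probability at least $1/2$. So $p(y)\ge t/2$.

Hosts are at distance at least three from each other in the bulk. Induction from depth $T$ now gives three bounds: $p(y)\ge1/6$ always; $p(y)\ge1/4$ if $y$ is not a host; and $p(y)\ge1/3$ if neither $y$ nor any of its children is a host. The last bound applies to every child of a host, which closes the induction.

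After each return from the comb to $x$, the walk moves into the bulk with probability at least $2/3$. It therefore reaches depth $T$ before another entry with probability at least $2/9$. The expected number of entries before depth $T$ is reached is thus at most $9/2$. Each entry reaches the tip with probability at most $3/\ell$, which proves (7). □

### From tips to estimation error

Take any crawler with budget $B$ and finite worst-case error $\mu$. Modify it so that it stops and outputs $0$ rather than exceed cost $T$, and clip its output to $[-1,1]$. Call the new output $\tilde f$. This modification turns a walker into a walker. Below, the constants in $O(\cdot)$ do not depend on $B$ or on the crawler.

**Lemma A.2** *For $F$ far enough along the sequence, the modified crawler on $G^\circ$ satisfies $cr+q\le B+O(1)$ and*
$$\mu+O(B^{-2})\ge\frac{a'^2}{r+a'^2\sqrt B}+\frac{b^2}{E[N]/\varepsilon+b^2\sqrt B}. \tag{8}$$

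**Proof.** Let $\Gamma$ be the event that $|\psi|\le1$ and $n^{-1}\sum_vg(v)^2\le a^2$. By the triangle inequality,
$$\Big(\frac1n\sum_vg(v)^2\Big)^{1/2}\le|\theta_1|+a'\Big(\frac1n\sum_vZ_{j(v)}^2\Big)^{1/2}+\frac{|\theta_2|}{\sqrt\varepsilon}.$$
Since $a'<a$, Gaussian tail bounds give $P(\Gamma^c)=O(B^{-4})+o(1)$.

First run the crawler on the connected graph $G$. Conditionally on $G$, $\theta$ and $Z$, on the event $\Gamma$, the input is an instance in the sense of (1). There the original crawler has error at most $\mu$ and expected cost at most $B$. By Markov's inequality, it exceeds cost $T$ with probability at most $B^{-2}$. Clipping cannot move its output further from $\psi$.

The event $\Gamma^c$ contributes at most $TP(\Gamma^c)$ to the expected cost. By the Cauchy–Schwarz inequality, it contributes $O(P(\Gamma^c)^{1/2})$ to $E[(\tilde f-\psi)^2]$. We now use $E[(f-\psi)^2]=o(1)$ and the coupling of $G$ with $G^\circ$. For $F$ far enough along the sequence, the modified crawler on $G^\circ$ satisfies
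$$cr+q\le B+O(1),\qquad E[(\tilde f-\psi)^2]\le\mu+O(B^{-2}). \tag{9}$$

To bound this error from below, give the estimator additional information. Reveal the graph $G^\circ$. Reveal $\theta_1+a'Z_j$ when the crawler first visits a node with index $j$. Reveal $\theta_2+b\sqrt\varepsilon\,W_v$ when it first visits a tip $v$. These observations determine all the values that the crawler sees.

A step in $G^\circ$ never changes the index $j$. So the number $J$ of observations of the first kind is at most the number of restarts. There are $N$ observations of the second kind.

Each choice of the crawler, including the choice to stop, depends only on earlier observations and on randomness independent of $\theta$. The likelihood of $\theta$ is therefore proportional to the product of the Gaussian densities of the observations. Under the posterior, $\theta_1$ and $\theta_2$ are independent Gaussians with variances
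$$\big(\sqrt B+J/a'^2\big)^{-1}\qquad\text{and}\qquad\big(\sqrt B+N/(\varepsilon b^2)\big)^{-1}.$$
The mean squared error of any estimator of $\psi$ is at least the expected sum of these variances. Jensen's inequality, $E[J]\le r$ and (9) give (8). □

### Completion of the proofs

Now let $B\to\infty$, with any crawler of budget $B$ for each $B$. For each $B$, choose $F$ so far along the sequence that Lemma A.2 holds and the $o(1)$ terms in Lemma A.1 are at most $1$. Pass to a subsequence along which $B\mu$ tends to its lower limit, $r/B\to x$ and $q/B\to y$. Then $cx+y\le1$. If $x=0$, then (8) gives $B\mu\to\infty$, so assume $x>0$.

*Theorem 3.1.* Take $\ell=1$ and put $k=1+y/(dx)$. Then $k\ge1$ and $1/x\ge c+d(k-1)$. By (6) and (8),
$$\liminf B\mu\ge\frac{a'^2}{x}+\frac{b^2}{x+(1+\zeta)y/d}\ge\min\Big\{\frac{a'^2}{a^2},\frac1{1+\zeta}\Big\}\Phi(k).$$
Since $\Phi(k)\ge\Phi^*$, letting $a'\to a$ and $\zeta\to0$ proves the lower bound.

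*Theorem 4.1.* Take $\ell=\lceil2\sqrt{c/d}\,\rceil$, which is at most $3\sqrt{c/d}$ because $c\ge d$. By (7) and $\zeta\le1/27$, every walker satisfies
$$\limsup\frac{E[N]}{\varepsilon B}\le\frac{6cx+7y}{\sqrt{cd}}\le\frac7{\sqrt{cd}}.$$
Also $x\le1/c$. So (8) gives
$$\liminf B\mu\ge ca'^2+\tfrac17\sqrt{cd}\,b^2.$$
Letting $a'\to a$ completes the proof. □
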